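# Functional stochastic volatility with a fixed tick: a threshold at Hurst index 1/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional stochastic volatility model of Kokoszka, Mohammadi, Wang and Wang, the volatility of each trading day is a random multiple of one deterministic curve. We ask whether this structure can be checked, and the curve estimated, when prices are rounded to a tick that does not shrink. We consider alternatives in which the log volatility contains an additional fractional Brownian motion with index $H$. The detection boundary is found for any number of days and any dyadic intraday grid, and it is attained by one explicit statistic. Refining the grid improves the boundary if and only if $H\le 1/8$. For $H>1/8$, the law of a completely observed rounded curve is equivalent to that of rounded Brownian motion. For $H\le1/8$, the two laws are singular on the event that the price moves. We also find the minimax rate for estimating the intraday volatility curve from rounded prices.

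*JEL classification:* C12, C14, C58.

*Keywords:* Brownian excursions, Functional data analysis, Intraday price curves, Price discreteness, Rough volatility.

## 1 Introduction

Recorded prices move in ticks, whereas inference for intraday volatility mostly rests on the quadratic variation of an unrounded diffusion. This paper studies what can be learned from a sequence of intraday price curves when the tick stays fixed.

Kokoszka et al. (2023) model the cumulative return on day $i$ by
$$
R_i(t)=g_i\int_0^t\sigma(s)\,dW_i(s),\qquad t\in[0,1], \tag{1.1}
$$
where $\log g_i$ is a latent autoregression and $\sigma$ is deterministic. Their estimators use the quadratic variation $g_i^2G(t)$, where $G(t)=\int_0^t\sigma^2$. The same quantity makes the model easy to check, because any two complete curves must have proportional quadratic variations. In their data, however, realized variation can vanish over several intervals, which they attribute to an absence of trades. A tick has the same effect, and with a fixed tick the quadratic variation is no longer available.

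Jacod (1996) showed that the realized variance of rounded Brownian motion diverges, and that after rescaling it converges to a sum of local times. Li and Mykland (2007) obtained a similar result for two-scales realized volatility. Delattre and Jacod (1997) and Rosenbaum (2009) restore consistency by letting the tick tend to zero. Our use of absolute increments follows the latter paper.

Whether a diurnal pattern explains all intraday variation in volatility was studied by Christensen et al. (2018). A natural alternative is rough volatility, for which Gatheral et al. (2018) report Hurst indices of order $0.1$. From unrounded prices with grid step $\Delta$, the index can be estimated at the optimal rate $\Delta^{1/(4H+2)}$ (Chong et al., 2024), and Chong and Todorov (2024) give a test for roughness. These results do not cover pure rounding to a fixed tick.

We measure returns in ticks and consider
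$$
R_i(t)=g_i\int_0^t\sigma(s)e^{\gamma B_i(s)}\,dW_i(s),\qquad Y_i(t)=\lfloor U_i+R_i(t)\rfloor . \tag{1.2}
$$
Here $U_i$ is the position of the opening price within its tick, and $B_i$ is a fractional Brownian motion with index $H$. Only $Y_1,\dots,Y_N$ are observed, on a grid with step $\Delta$. Model (1.1) is the case $\gamma=0$. We prove that the smallest detectable $\gamma$ has order
$$
\begin{cases}
N^{-1/4}, & H>1/8,\\
\{N\log(1/\Delta)\}^{-1/4}, & H=1/8,\\
N^{-1/4}\Delta^{1/8-H}, & H<1/8.
\end{cases} \tag{1.3}
$$
For one completely observed curve, the same threshold separates equivalence from singularity. This resembles the threshold $3/4$ of Cheridito (2001) for the sum of a Brownian and a fractional Brownian motion, although our observations are far from Gaussian.

The following heuristic explains the exponent. The price changes in about $h^{-1/2}$ of the intervals of length $h$. A centered fluctuation of size $\gamma h^H$ in the log volatility alters the average behavior on such an interval by about $\gamma^2h^{2H}$. Scale $h$ should therefore carry information $\gamma^4h^{4H-1/2}$. The main difficulty is to show that no test can extract more. We do this by combining excursion theory with a Cameron–Martin shift of the unobserved volatility.

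Section 2 collects the probabilistic tools. Section 3 presents the test and the main results. Section 4 treats estimation of $\sigma$, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Preliminaries

We refer to Revuz and Yor (1999, Chapters VI and XII) for local times and excursions. Let $v$ be a bounded measurable function on $\mathbb R$, let $W$ be a two-sided Brownian motion, and let $U$ be independent of $W$ and uniform on $[0,1)$. Put
$$
X(t)=U+\int_0^te^{v}\,dW,\qquad Y=\lfloor X\rfloor ,
$$
and let $P_v$ be the law of $Y$ on $[0,1]$. Thus $P_0$ is the law of rounded Brownian motion.

For $I=[s,t]$, write $x(I)=\int_Ie^{2v}$ and $D(I)=|Y(t)-Y(s)|$. Let $L(I)$ be the semimartingale local time of $X$ during $I$, summed over all integer levels. Up to null sets, $Y$ is constant on $I$ exactly when $L(I)=0$.

In the clock $x$, the process $X$ modulo one is a stationary, reversible Brownian motion on the circle. Its transition density $p_x(y)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2x}\cos(2\pi ky)$ satisfies
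$$
\|p_x\|_\infty\le1+x^{-1/2},\qquad \|p_x''\|_\infty\le Cx^{-3/2}. \tag{2.1}
$$
Integration over $U$ and the occupation formula give
$$
\mathbb E[D(I)\mid W]=|X(t)-X(s)|,\qquad \mathbb E[L(I)\mid W]=x(I). \tag{2.2}
$$
With $x=x(I)$, the inequality $D(I)\le1+|X(t)-X(s)|$ and the Markov property give
$$
\mathbb ED(I)^2\le x^{1/2}+x,\qquad
\mathbb EL(I)^2=2\int_0^x(x-r)p_r(0)\,dr\le C(x^{3/2}+x^2). \tag{2.3}
$$

A *gap* is a maximal open interval $(a,b)$ on which $X\notin\mathbb Z$. Its *type* is $j=|X(b)-X(a)|\in\{0,1\}$. For $v=0$, the lengths and types of the gaps that follow a visit to $\mathbb Z$, indexed by $L$, form a Poisson process with intensity $\nu_j(r)\,dr$, where
$$
\nu_j(r)=\pi^2\sum_{k\ge1}(-1)^{j(k+1)}k^2e^{-\pi^2k^2r/2}
=\frac{(-1)^j}{\sqrt{2\pi r^3}}\sum_{k\in j+2\mathbb Z}\Big(1-\frac{k^2}{r}\Big)e^{-k^2/(2r)}>0. \tag{2.4}
$$
These formulas are obtained by differentiating the Dirichlet heat kernel of $[0,1]$ at the boundary.

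Put $\Lambda(dt)=e^{-v(t)}L(dt)$. The *record* consists of the gaps, their types and the measure $\Lambda$. The directions of the excursions are independent fair signs. Hence $Y$ is obtained from the record by a randomization that does not depend on $v$.

Let $\mathcal R_a$ be the part of the record before time $a$. Let $P_v^a$ be its law when $X$ is started from an integer at time $a$ and run backward. Reversibility gives the Palm formula
$$
\mathbb E\int F(a,\mathcal R_a)\,\Lambda(da)=\int e^{v(a)}P^a_v[F(a,\cdot)]\,da,\qquad F\ge0. \tag{2.5}
$$

We write $\mathrm{KL}$ for relative entropy and put $\Psi(z)=z\log z-z+1$.

**Theorem 2.1 (Entropy of a point process).** *Suppose a marked point process $\Pi$ on $(0,\infty)$ has compensator $\lambda(s,e)\,ds\,\nu(de)$ in a filtration $(\mathcal G_s)$, where $\nu$ is $\sigma$-finite. Then*
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Pi\mid\mathcal G_0)\,\big\|\,\mathrm{Poisson}(ds\,\nu)\big)\le\mathbb E\iint\Psi(\lambda)\,ds\,\nu(de).
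$$

For finite $\nu$ and a finite horizon, this is the classical likelihood formula (Jacod, 1975; Brémaud, 1981, Chapter VIII), combined with Jensen's inequality for the internal filtration. The general case follows by increasing the mark set and the horizon.

## 3 Testing the model from rounded curves

We study (1.2) under the following conditions.

1. The function $\sigma$ is positive and Lipschitz on $[0,1]$.
2. The sequence $\log g_i$ is a stationary causal autoregression with i.i.d. innovations, and $\mathbb Eg_0^4<\infty$.
3. The $W_i$ are standard Brownian motions, the $B_i$ are standard fractional Brownian motions with index $H\in(0,1)$, and the $U_i$ are uniform on $[0,1)$. All are independent of each other and of $\{g_i\}$.
4. We have $0\le\gamma\le\bar\gamma$ for a fixed $\bar\gamma$, and $\Delta=2^{-n}$ with $n\ge1$.

**Remark 3.1.** Gaussian innovations satisfy condition 2. Some regularity of $\sigma$ is needed to include $N=1$, since otherwise $\sigma e^{\gamma B_1}$ is itself an admissible pattern. The constants below do not depend on $N$, $\Delta$ or $\gamma$, and no relation among these three quantities is assumed.

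Sums over $h$ run through the scales $1/2,1/4,\dots,\Delta$. Define
$$
J_H(\Delta)=\sum_hh^{4H-1/2},\qquad \mathcal I=N\gamma^4J_H(\Delta).
$$
Write $\mathbb Q_\gamma$ for probability under (1.2).

**Theorem 3.1.** *Under conditions 1–4, the total variation distance between the laws of the grid observations under $\mathbb Q_\gamma$ and $\mathbb Q_0$ is at most $C\mathcal I^{1/2}$. This remains true if $g_1,\dots,g_N$ are also observed.*

We next construct a test that attains this bound. At scale $h$, divide $[0,1]$ into *blocks* $I$ of length $2h$, with halves $I^-$ and $I^+$. Let $D_i(I)$ be the absolute increment of $Y_i$ over $I$. If $\gamma=0$, then (2.2) implies
$$
\{\mathbb ED_i(I)\}^2=\{\mathbb ED_i(I^-)\}^2+\{\mathbb ED_i(I^+)\}^2 .
$$
This identity holds exactly, despite the rounding. Random variation in the intraday pattern makes the left side larger, and our statistic measures the excess.

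**PROCEDURE.** If $N\le h^{-2}$, set $\theta_I=\pi/4$. Otherwise let $\theta_I\in[0,\pi/2]$ be the polar angle of the vector $\sum_{i\le N/2}(D_i(I^-),D_i(I^+))$, with $\theta_I=\pi/4$ if it vanishes. Put
$$
\Xi_i(I)=\sqrt{\pi/2}\,\{D_i(I)-\cos\theta_I\,D_i(I^-)-\sin\theta_I\,D_i(I^+)\},
\qquad
V(h)=\sqrt h\sum_{N/2<i\le N}\sum_I\Xi_i(I).
$$
Combine the scales through
$$
\mathcal V=N^{-1/2}\sum_hw_hh^{-1/4}V(h),\qquad
w_h=\mathbb I\{h=\Delta\}+\mathbb I\{h=1/2\}+n^{-1/2}.
$$

The statistic uses no knowledge of $H$, $\gamma$, $\sigma$ or the autoregression. Let $\mathcal M$ be the event that some $Y_i$ with $N/2<i\le N$ is nonconstant on $[0,1]$.

**Theorem 3.2.** *Under conditions 1–4, for every $\eta>0$ there are $c,C>0$ such that*
$$
\mathbb Q_0(\mathcal V>C)\le\eta,\qquad
\mathbb Q_\gamma\big(\{\mathcal V<c\,\mathcal I^{1/2}-C\}\cap\mathcal M\big)\le\eta .
$$
*Moreover, $\mathbb Q_\gamma(\mathcal M)\to1$ as $N\to\infty$, uniformly in $\gamma$.*

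Thus, as $N\to\infty$, a consistent test exists if $\mathcal I\to\infty$, and all tests are asymptotically powerless if $\mathcal I\to0$. This proves (1.3). The next result describes the information in one complete curve.

**Theorem 3.3.** *Assume conditions 1–3, fix $\gamma>0$, and let $Q$ be the law of $\{Y_1(t),\,0\le t\le1\}$.*

*(i) If $H>1/8$, then $Q$ and $P_0$ are mutually absolutely continuous. The same holds in model (1.1).*

*(ii) If $H\le1/8$, their restrictions to nonconstant curves are mutually singular.*

*(iii) If $H<1/8$ and $N=1$, then, as $\Delta\to0$,*
$$
\widehat H=\frac{\log|V(\Delta)|}{2\log\Delta}\longrightarrow H\quad\text{in probability on }\mathcal M .
$$

In particular, no two Hurst indices above $1/8$ can be distinguished consistently from one rounded curve, however often it is sampled.

We indicate where the difficulty lies. A change of volatility changes the intensity of the gaps, so Theorem 2.1 applies. Related changes of measure for gamma-type subordinators were obtained by von Renesse et al. (2008). Applied to each volatility path separately, this argument covers only $H>1/4$ and gives entropy of order $\gamma^2$. To reach $H>1/8$ and order $\gamma^4$, we use the intensity conditional on the past record. The key estimate (A.6) says that, at a time when the price changes, the past predicts an increment of log volatility only to the order of the *variance* of that increment.

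## 4 Extension to estimation of the intraday pattern

Let $\gamma=0$, fix $t\in(0,1)$, and consider the normalized pattern $\sigma^2(t)/G(1)$. For $\beta>0$ and $A>1$, replace condition 1 by $\sigma\in\Sigma(\beta,A)$. This means that $A^{-1}\le\sigma^2\le A$, and that the derivative of $\sigma^2$ of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $A$.

Let $h$ be the smallest dyadic scale that is at least $\max\{\Delta,N^{-2/(4\beta+1)}\}$. Choose $\lceil\beta\rceil$ adjacent dyadic intervals of length $h$, one of which contains $t$. Let $\widehat f$ be the polynomial of degree less than $\lceil\beta\rceil$ that satisfies, on each of them,
$$
\int_I\widehat f=\left(\frac{\sum_{i\le N}D_i(I)}{\sum_{i\le N}D_i([0,1])}\right)^2 .
$$
Set $\widehat f=0$ if the denominator vanishes.

**Theorem 4.1.** *Assume conditions 2–4, let $N\to\infty$ and $\Delta\to0$, and put*
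$$
r_{N,\Delta}=N^{-2\beta/(4\beta+1)}+\Delta^\beta .
$$
*Then $\widehat f(t)-\sigma^2(t)/G(1)=O_P(r_{N,\Delta})$, uniformly over $\Sigma(\beta,A)$. Conversely, for some $c>0$,*
$$
\liminf\ \inf_{\widetilde f}\ \sup_{\sigma\in\Sigma(\beta,A)}
\mathbb Q_0\big(|\widetilde f-\sigma^2(t)/G(1)|\ge c\,r_{N,\Delta}\big)\ge\frac14 ,
$$
*where the infimum is over all estimators.*

Without rounding, one complete curve determines the normalized pattern. With a fixed tick, the rate stops improving once there are $N^{2/(4\beta+1)}$ observations per day.

## 5 Summary and further work

The functional stochastic volatility model remains testable under a fixed tick, and its intraday pattern remains estimable. We have found the optimal rates for both tasks. High-frequency sampling improves the detection rate for fractional volatility exactly when $H\le1/8$, a value close to published estimates of $H$.

The analysis rounds the log price, takes the opening position within the tick to be uniform, and excludes drift and leverage. Removing these idealizations is left open. So are the null distribution and finite sample behavior of $\mathcal V$, and the optimal rate for estimating $H<1/8$.

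# Supplementary Material

## A Proofs of the results of Section 3

### A.1 Fundamental results

To compare a log volatility $v_0+u$ with a deterministic $v_0$, we use the clock $\int_0^te^{2v_0}$. This maps records bijectively to records, multiplying $\Lambda$ by $e^{v_0}$, and it turns $v_0$ into zero. We may therefore take $v_0=0$. Suppose that $|u|\le K$ and that $u$ vanishes outside $[0,T]$. Constants may depend on $K$, but not on $T$.

For $a<b$, put $r=b-a$ and
$$
\lambda_j=e^{u(a)+2u(b)}\frac{\nu_j(re^{2m})}{\nu_j(r)},\qquad e^{2m}=\frac1r\int_a^be^{2u}.
$$
The gap $(a,b)$ has length $re^{2m}$ in the clock $x$, and $dL=e^u\,d\Lambda$. Hence, given $u$, the gaps indexed by $\Lambda$ have intensity $\lambda_j\nu_j(r)\,dr$.

Let $\omega$ be the oscillation of $u$ on $[a,b]$, let $\varsigma$ be the supremum of $|u|$ there, and let $\bar u$ be the average of $u$ there. Put $A_0=r$, $A_1=r+1/r$ and $\psi(z)=2|z|\log(1+|z|)$.

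**Lemma A.1.** *We can write $\lambda_j=1+\ell_j+\rho_j$, where*
$$
\ell_j=u(a)+2u(b)-3\bar u+\kappa_j(r)\bar u,
$$
*$\kappa_j$ does not depend on $u$, and $|\kappa_j|\le CA_j$. Moreover,*
$$
\sum_j\nu_j(r)\Psi(\lambda_j)\le Ce^{-cr}(\omega^2r^{-3/2}+\varsigma^2), \tag{A.1}
$$
$$
\sum_j\nu_j(r)\psi(\rho_j)\le Ce^{-cr}(\omega^4r^{-3/2}+\varsigma^4). \tag{A.2}
$$

PROOF. Let $f_j(m)=3m+\log\{\nu_j(re^{2m})/\nu_j(r)\}$. Use the first series in (2.4) for large $r$ and the second for small $r$. For $|m|\le K$, they give
$$
|f_j'|+|f_j''|\le CA_j,\quad
\nu_0(re^{2m})\le Cr^{-3/2}e^{-cr},\quad
\nu_1(re^{2m})\le Ce^{-c(r+1/r)}. \tag{A.3}
$$

Replace $u$ by $zu$, with $0\le z\le1$. Then
$$
\log\lambda_j(z)=zu(a)+2zu(b)-3m(z)+f_j(m(z)).
$$
Here $m'(z)$ is a weighted average of $u$ on $[a,b]$, and $0\le m''(z)\le2\omega^2$. Consequently,
$$
|(\log\lambda_j)'|\le C(\omega+A_j\varsigma),\qquad
|(\log\lambda_j)''|\le C(\omega^2+A_j\varsigma^2).
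$$

Let $\lambda_j^*=\max_z\lambda_j(z)\ge1$. The product $\lambda_j^*\nu_j(r)$ obeys the bound on $\nu_j$ in (A.3). Since $\Psi(\lambda)\le\max(1,\lambda)\log^2\lambda$, we obtain (A.1).

Take $\ell_j=\lambda_j'(0)$, so that $\kappa_j=f_j'(0)$, and put $y=\omega^2+(A_j+A_j^2)\varsigma^2$. Taylor's formula gives $|\rho_j|\le C\lambda_j^*y$, and also $\log\lambda_j^*\le C\sqrt y$. If $y\le1$, then $\lambda_j^*\le C$ and $\psi(\rho_j)\le Cy^2$. If $y>1$, then $\log(1+|\rho_j|)\le Cy$. In both cases $\psi(\rho_j)\le C\lambda_j^*y^2$, which yields (A.2). ∎

Write $\|w\|_{\rm var}$ for the total variation of a function.

**Lemma A.2.** *Let $u,w$ be deterministic, bounded by $K$ and zero outside $[0,T]$. For every $a_0\in\mathbb R$,*
$$
\mathrm{KL}(P^{a_0}_{u+w}\|P^{a_0}_u)\le C(1+T)\|w\|_{\rm var}^2 .
$$

PROOF. Reverse time at $a_0$ and change the clock so that $u=0$. This preserves $\|w\|_{\rm var}$ and changes $T$ by a bounded factor. The process now starts from an integer at time zero, so (2.1) gives $\mathbb E\Lambda(da)\le C(1+a^{-1/2})\,da$. By Theorem 2.1 and (A.1), the entropy is at most
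$$
C\iint_{0<a<b}(1+a^{-1/2})e^{-cr}(\omega^2r^{-3/2}+\varsigma^2)\,da\,db,
$$
where $\omega$ and $\varsigma$ refer to $w$.

We have $\varsigma\le\|w\|_{\rm var}$, and $\varsigma=0$ unless $[a,b]$ meets the support of $w$. The second term therefore contributes at most $C(1+T)\|w\|_{\rm var}^2$. For the first term, use $\omega^2\le\|w\|_{\rm var}\,|dw|([a,b])$, Fubini's theorem, and
$$
\sup_{y>0}\iint_{0<a<y<b}(1+a^{-1/2})e^{-cr}r^{-3/2}\,da\,db
\le\int_0^\infty e^{-cr}r^{-1/2}\,dr+2\pi .\qquad ∎
$$

Now let $u$ be random and independent of $(U,W)$, with law $\mu$. Define the finite measure
$$
M_a(du,d\mathcal R)=e^{u(a)}\mu(du)P^a_u(d\mathcal R).
$$
Let $\pi_a$ denote conditional expectation given $\mathcal R$ under $M_a$, chosen measurably in $a$.

**Lemma A.3.** *The entropy of the law of the record, relative to its law for $u=0$, is at most*
$$
\sum_j\iint_{a<b}M_a[\Psi(\pi_a\lambda_j)]\,\nu_j(r)\,da\,db . \tag{A.4}
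$$

PROOF. The gap containing zero has density $(\mathbb E\lambda_j)\nu_j(r)$ on $\{a<0<b\}$. Given that gap, the earlier record has the same law in both models. Since $\pi_a\lambda_j=\mathbb E\lambda_j$ for $a<0$, these initial data contribute the part of (A.4) with $a<0<b$.

Index the later gaps by $\Lambda$. Their indices, lengths and types determine the rest of the record, because $X$ spends zero Lebesgue time in $\mathbb Z$. For $u=0$ they form a Poisson process. For any nonnegative $F=F(a,\mathcal R_a,r,j)$ supported on $a>0$, the compensation formula and (2.5) give
$$
\mathbb E\sum_{\rm gaps}F
=\sum_j\iint M_a[F\lambda_j]\,\nu_j(r)\,da\,dr
=\sum_j\mathbb E\iint F\,(\pi_a\lambda_j)\,\nu_j(r)\,\Lambda(da)\,dr .
$$
Thus $(\pi_a\lambda_j)\nu_j$ is the intensity in the filtration of the record. Apply Theorem 2.1, then (2.5), and add the initial contribution by the chain rule. ∎

**Corollary A.4.** *If $v,v'$ are bounded and $v-v'$ is Hölder on $[0,1]$ with exponent greater than $1/4$, then $P_v$ and $P_{v'}$ are equivalent.*

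PROOF. Extend both functions by zero. For deterministic $u$ we have $\pi_a\lambda_j=\lambda_j$, so (A.1) makes (A.4) finite. The same holds with $v$ and $v'$ interchanged. ∎

We now average over a Gaussian log volatility. Let $\xi$ be a continuous centered Gaussian process on $[0,1]$ with $\xi(0)=0$. Suppose that, for some $q\in(0,1]$ and $\gamma\le3\bar\gamma$,
$$
\big\|\mathrm{Cov}(\xi(\cdot),\xi(s)-\xi(t))\big\|_{\rm var}\le\gamma^2|s-t|^q,\qquad s,t\in[0,1]. \tag{A.5}
$$
This implies $\mathbb E(\xi(s)-\xi(t))^2\le\gamma^2|s-t|^q$. Gaussian chaining then gives $\mathbb E(\mathrm{osc}_I\,\xi)^4\le C\gamma^4|I|^{2q}$ for every interval $I$.

Put $\Phi(\xi)=\min\{1,(K-\|\xi\|_\infty)_+\}$. Let $\mu_K$ have density proportional to $\Phi^2$ with respect to the law of $\xi$. Take $K\ge2$ so large that $\mathbb E\Phi^2\ge1/2$ for all processes under consideration. By Markov's inequality, $\mu_K$ is within $C\gamma^4$ of the law of $\xi$ in total variation.

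**Proposition A.5.** *Fix $g>0$ and assume (A.5). Let $Q_K$ be the law of the rounded curve on the grid when $v=\log(g\sigma)+\xi$ and $\xi\sim\mu_K$. Let $P$ be its law for $\xi=0$. Then*
$$
\mathrm{KL}(Q_K\|P)\le C(1+g^4)\gamma^4J_{q/2}(\Delta).
$$
*The value $\Delta=0$, meaning complete observation, is allowed.*

PROOF. Use the clock of $g\sigma$, so that $T=g^2G(1)$. Transport $\xi$ and the grid to $[0,T]$, and write $|s-t|_*$ for distance in the original time. Then $|s-t|_*\asymp|s-t|/T$.

On each grid cell $I$, put
$$
u_\xi=\tfrac12\log\Big(|I|^{-1}\int_Ie^{2\xi}\Big).
$$
For $\Delta=0$, put $u_\xi=\xi$. Extend $u=u_\xi$ by zero. The grid observations have the same law under $\xi$ and under $u$, so it suffices to bound (A.4). We keep $\xi$ as a coordinate under $M_a$ and write $\|\cdot\|_a$ for the $L^2(M_a)$ norm.

*Step 1: the past predicts little.* We claim that, for all $a\in\mathbb R$ and $s,t\in[0,T]$,
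$$
\|\pi_a(\xi(s)-\xi(t))\|_a\le C(1+T)^{1/2}\gamma^2|s-t|_*^q . \tag{A.6}
$$
Put $\chi=\xi(s)-\xi(t)$ and $k(\cdot)=\mathrm{Cov}(\xi(\cdot),\chi)$. In this step, $\mathbb E$ refers to the untruncated Gaussian law. Consider the finite measure on past records
$$
\mathsf m_\xi=\Phi(\xi)^2e^{u_\xi(a)}P^a_{u_\xi}.
$$

On each cell, $u_{\xi+zk}-u_\xi$ equals $z$ times a value taken by $k$ on that cell. For $\Delta=0$ it equals $zk$. Since $k(0)=0$, its total variation on $\mathbb R$ is at most $3|z|\,\|k\|_{\rm var}$.

Let $d_{\rm H}$ be the $L^2$ distance between square roots of measures. For probability measures, $d_{\rm H}^2\le\mathrm{KL}$. Also, $\Phi(\xi)e^{u_\xi(a)/2}$ is bounded and Lipschitz in the supremum norm. Lemma A.2, with $K+1$ in place of $K$, therefore gives for small $z$
$$
d_{\rm H}(\mathsf m_{\xi+zk},\mathsf m_\xi)\le C|z|(1+T)^{1/2}\|k\|_{\rm var}.
$$
For a bounded function $F$ of the past record, the Cauchy–Schwarz inequality yields
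$$
\big|\mathbb E\,\mathsf m_{\xi+zk}[F]-\mathbb E\,\mathsf m_\xi[F]\big|
\le C|z|(1+T)^{1/2}\|k\|_{\rm var}
\big(\mathbb E\,\mathsf m_{\xi+zk}[F^2]+\mathbb E\,\mathsf m_\xi[F^2]\big)^{1/2}.
$$
By the Cameron–Martin formula,
$$
\mathbb E\,\mathsf m_{\xi+zk}[F]=\mathbb E\big\{e^{z\chi-z^2\mathbb E\chi^2/2}\,\mathsf m_\xi[F]\big\},
$$
and likewise for $F^2$. Divide the preceding inequality by $|z|$ and let $z\to0$. Since $\mathbb E\Phi^2\ge1/2$, we get
$$
|M_a[\chi F]|\le C(1+T)^{1/2}\|k\|_{\rm var}\|F\|_a .
$$
Duality and (A.5) prove (A.6).

*Step 2: the bound for one gap.* Only gaps that meet $[0,T]$ contribute to (A.4). Put $d=0$ if $[a,b]$ lies in one cell, $d=1$ if it contains $0$ or $T$, and $d=|a-b|_*+\Delta$ otherwise.

On a cell $I$, the function $u$ differs from the average of $\xi$ by at most $(\mathrm{osc}_I\,\xi)^2$. This error has norm at most $C\gamma^2\Delta^q$. By (A.6) and $\xi(0)=0$, we therefore have, for $s,t\in[a,b]$,
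$$
\|\pi_a(u(s)-u(t))\|_a^2\le C(1+T)\gamma^4d^{2q},\qquad
\|\pi_au(t)\|_a^2\le C(1+T)\gamma^4 .
$$
It follows that $\|\pi_a\ell_j\|_a^2\le C(1+T)\gamma^4(d^{2q}+A_j^2)$. The oscillation bound also gives $M_a[\omega^4]\le C\gamma^4d^{2q}$ and $M_a[\varsigma^4]\le C\gamma^4$.

The function $\psi$ is convex and satisfies $\psi(2z)\le4\psi(z)$ and $\psi(z)\le2z^2$. Moreover, $\Psi(1+z)\le\psi(z)$ for $z\ge-1$. Hence
$$
\Psi(\pi_a\lambda_j)\le4(\pi_a\ell_j)^2+2\pi_a\psi(\rho_j).
$$
By (A.2) and (A.3), the integrand in (A.4) is at most
$$
C(1+T)\gamma^4e^{-cr}(d^{2q}r^{-3/2}+1).
$$

*Step 3: integration.* Over gaps that meet $[0,T]$, the integral of $e^{-cr}$ is at most $C(1+T)$. Over gaps that contain $0$ or $T$, the integral of $e^{-cr}r^{-3/2}$ is at most $C$.

For the remaining gaps, return to the original time. The left endpoints of intervals of length $r<\Delta$ that contain a grid point have measure at most $r/\Delta$. Thus
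$$
\iint d^{2q}r^{-3/2}\,da\,db
\le C\sqrt T\Big(\Delta^{2q-1}\int_0^\Delta r^{-1/2}dr+\int_\Delta^1r^{2q-3/2}dr\Big)
\le C\sqrt T\,J_{q/2}(\Delta),
$$
where the first term is absent for $\Delta=0$. Since $J_{q/2}$ is bounded away from zero, the total is at most $C(1+T)^2\gamma^4J_{q/2}(\Delta)$. ∎

### A.2 Proof of Theorem 3.1

Let $q=\min(2H,1)$. On $[0,1]$, the function $y\mapsto|y-s|^{2H}-|y-t|^{2H}$ has at most three monotone pieces and is bounded by $2|s-t|^q$. Hence $\gamma B_i$ satisfies (A.5) with $3\gamma$ in place of $\gamma$. Also, $J_{q/2}\le CJ_H$.

Condition on $\{g_i\}$, which makes the days independent. Replacing the law of each $\gamma B_i$ by $\mu_K$ costs at most $CN\gamma^4$ in total variation. Proposition A.5, additivity of entropy and Pinsker's inequality then bound the distance by
$$
CN\gamma^4+C\,\mathbb E\Big\{\gamma^4J_H(\Delta)\sum_{i\le N}(1+g_i^4)\Big\}^{1/2}
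\le C(\mathcal I+\mathcal I^{1/2}).
$$
The distance is at most one, so the theorem follows. ∎

### A.3 Proof of Theorem 3.2

First consider one day with deterministic $v=\log g+u$ and deterministic angles $\theta_I\in[0,\pi/2]$. Define
$$
\vartheta_I=\arctan\sqrt{\frac{x(I^+)}{x(I^-)}},\qquad
\zeta_I=\Xi(I)-\{1-\cos(\theta_I-\vartheta_I)\}\frac{L(I)}{\sqrt{x(I)}} .
$$
By (2.2), $\mathbb E\zeta_I=0$. Let $Z(h)$ be the sum of the $\zeta_I$ at scale $h$.

**Lemma A.6.** *For $h'\le h$ and an absolute constant $C$,*
$$
|\mathbb EZ(h)Z(h')|\le Ce^{C\|u\|_\infty}(1+g^2)h^{-1/2}.
$$

PROOF. Write $\lesssim$ for inequality up to a factor $Ce^{C\|u\|_\infty}$. Put $\epsilon=g^2h$ and $\epsilon'=g^2h'$. The variable $\zeta_I$ is unchanged by integer shifts of $X$, and it vanishes unless $X$ visits $\mathbb Z$ during $I$. By (2.3), and by conditioning on $W$ as in (2.2),
$$
\mathbb E\zeta_I^2\lesssim\sqrt\epsilon+\epsilon,\qquad
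\mathbb E\big[|\zeta_I|\,\mathrm{osc}_IX\big]\lesssim\epsilon . \tag{A.7}
$$

It suffices to show, for each block $I$ at scale $h$, that $\sum_{I'}|\mathbb E\zeta_I\zeta_{I'}|\lesssim\sqrt\epsilon+\epsilon$, where $I'$ runs over the blocks at scale $h'$. Let $\delta$ be the distance from $I'$ to the set formed by the endpoints and the midpoint of $I$. It is a multiple of $2h'$, and each value occurs at most six times.

*The case $\delta=0$.* Apply (A.7) and the Cauchy–Schwarz inequality.

*The case $0<\delta<h$.* Condition on the path modulo one on $I'$. On $\{\zeta_{I'}\ne0\}$, shift the path by an integer so that it visits zero during $I'$, and let $y,y'$ be its values at the ends of $I'$. The backward and forward continuations are independent time-changed Brownian motions. Therefore the conditional mean of $\zeta_I$ equals $f(y,y')$, for a deterministic $f$, plus a term bounded by $L(I')/\sqrt{x(I)}$.

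We bound the Lipschitz constant of $f$. If $\mathcal N$ is centered normal with variance $x$, then
$$
\mathbb E\big|\lfloor y+z+\mathcal N\rfloor-\lfloor y+\mathcal N\rfloor\big|\le|z|\,\|p_x\|_\infty .
$$
The expected local time over any interval is $2$-Lipschitz in the starting point. This follows from the Itô–Tanaka formula for the periodic extension of $y(1-y)$. By (2.1), the Lipschitz constant of $f$ is thus $\lesssim1+(g^2\delta)^{-1/2}$.

Since $\zeta_{I'}$ is centered, we may subtract $f(0,0)$. We have $|y|,|y'|\le\mathrm{osc}_{I'}X$, and (2.3) gives $\mathbb E|\zeta_{I'}|L(I')\lesssim\epsilon'+\epsilon'^{3/2}$. Using (A.7), we obtain
$$
|\mathbb E\zeta_I\zeta_{I'}|\lesssim\epsilon'\{1+(g^2\delta)^{-1/2}\}.
$$
These terms sum to $\lesssim\epsilon+\sqrt\epsilon$.

*The case $\delta\ge h$.* Now $I'$ lies outside $I$. Let $x$ be the integrated variance between the two blocks. By the Markov property,
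$$
\mathbb E\zeta_I\zeta_{I'}=\mathbb E\big[\zeta_I\widetilde\zeta_{I'}\,p_x(\widetilde y-y)\big].
$$
Here tildes refer to an independent copy of $X$, and $y,\widetilde y$ are the signed distances to $\mathbb Z$ at the facing ends of the blocks. By centering, the kernel can be replaced by
$$
p_x(\widetilde y-y)-p_x(\widetilde y)-p_x(-y)+p_x(0),
$$
whose absolute value is at most $Cx^{-3/2}|y\widetilde y|$. By (A.7), the covariance is $\lesssim\epsilon\epsilon'(g^2\delta)^{-3/2}$. These terms sum to $\lesssim\sqrt\epsilon$. ∎

We return to the sample. Sums over $i$ run over $N/2<i\le N$ unless stated otherwise. We have $V(h)=S(h)+\sqrt h\sum_iZ_i(h)$, where
$$
S(h)=\sum_i\sum_I\{1-\cos(\theta_I-\vartheta_{i,I})\}\sqrt{h/x_i(I)}\;L_i(I)\ \ge0 .
$$

*Step 1: the centered part.* Condition on all $g_i$, all $B_i$ and the days $i\le N/2$. The $Z_i$ are then independent and centered. Lemma A.6 and $\mathbb Ee^{C\|B_i\|_\infty}<\infty$ give
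$$
\mathbb E\Big(N^{-1/2}\sum_i\sum_hw_hh^{1/4}Z_i(h)\Big)^2
\le C\sum_{h'\le h}w_hw_{h'}(h'/h)^{1/4}\le C\sum_hw_h^2\le C. \tag{A.8}
$$

*Step 2: the null hypothesis.* If $\gamma=0$, then $\vartheta_{i,I}=\vartheta_I$ does not depend on $i$. By (2.2),
$$
\mathbb E[S(h)\mid g]\le C\max_I\mathbb E[(\theta_I-\vartheta_I)^2\mid g]\sum_ig_i .
$$
If $N\le h^{-2}$, the maximum is at most $Ch^2$, because $\sigma$ is Lipschitz.

If $N>h^{-2}$, the conditional mean of the vector defining $\theta_I$ has angle $\vartheta_I$. The angular error is at most $\pi/2$ times the relative error of that vector. By (2.3), the maximum is at most
$$
Ch^{-1/2}\sum_{i\le N/2}(g_i+g_i^2)\Big/\Big(\sum_{i\le N/2}g_i\Big)^2 .
$$

In both cases, the ergodic theorem gives $\mathbb E[S(h)\mid g]\le\Gamma_N\sqrt{Nh}$, for a tight sequence $\Gamma_N$ that does not depend on $h$. Since $\sum_hw_hh^{1/4}\le C$, this and (A.8) prove the first assertion.

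*Step 3: the alternative.* We show that for each $\eta>0$ there is $c>0$ such that, for all weights $\alpha_h\ge0$ with sum one,
$$
\mathbb Q_\gamma\Big(\Big\{\sum_h\alpha_hh^{-2H}S(h)<cN\gamma^2\Big\}\cap\mathcal M\Big)\le\eta . \tag{A.9}
$$

Call day $i$ *good* if $|\log g_i|\le K$ and $\|B_i\|_\infty\le K$. Let $L^{\rm good}$ be the sum of $L_i([0,1])$ over the good days $i>N/2$. We can choose $K$ and $c_1>0$ so that, for all $N$,
$$
\mathbb Q_\gamma(\{L^{\rm good}<c_1N\}\cap\mathcal M)\le\eta/2 . \tag{A.10}
$$
Indeed, for large $K$, Markov's inequality shows that at least half of these days are good with high probability. Given the volatilities, their local times are independent, with means bounded below and variances bounded above. Chebyshev's inequality proves (A.10) for $N\ge N_0$, even without $\mathcal M$. This also shows that $\mathbb Q_\gamma(\mathcal M)\to1$.

For $N<N_0$, enlarge $K$ so that all days are good with high probability. The conditional probability of $0<L_i([0,1])\le c$ tends to zero with $c$, uniformly in the volatility. This holds because, in the clock $x$, the first visit to $\mathbb Z$ has a fixed continuous distribution and local time increases immediately afterward. Decreasing $c_1$ completes the proof of (A.10).

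Next fix a block $I=[a,b]$ at scale $h$. Put $\mathcal N=(B_i(b)-B_i(a))/(2h)^H$, and write $B_i=B^\perp+\mathcal Nk$ with $B^\perp$ independent of $\mathcal N$. Inside $I$,
$$
k'(t)=H(2h)^{-H}\{(t-a)^{2H-1}+(b-t)^{2H-1}\}\ge ch^{H-1}.
$$
The derivative of $\log\tan\vartheta_{i,I}$ with respect to $\mathcal N$ is $\gamma$ times the difference between weighted averages of $k$ over $I^+$ and $I^-$. The weights are proportional to $\sigma^2e^{2\gamma B_i}$. On a good day they are comparable to uniform weights, so
$$
\partial\vartheta_{i,I}/\partial\mathcal N\ge c_K\gamma h^H .
$$
Given $g$ and $B^\perp$, the values of $\mathcal N$ that make the day good form an interval. Also, $\mathcal N$ is standard normal and independent of $(g,B^\perp,\theta_I)$. Thus, for $\gamma>0$ and $\varepsilon>0$,
$$
\mathbb Q_\gamma\big(i\text{ is good},\ |\vartheta_{i,I}-\theta_I|\le\varepsilon\gamma h^H\big)\le C_K\varepsilon .
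$$

Let $L^{\rm bad}(h)$ be the sum of $L_i(I)$ over the pairs $(i,I)$ at scale $h$ for which this event occurs. By (2.2), $\mathbb EL^{\rm bad}(h)\le C_K\varepsilon N$. Discarding nonnegative terms gives
$$
\sum_h\alpha_hh^{-2H}S(h)\ge c_K\varepsilon^2\gamma^2\Big(L^{\rm good}-\sum_h\alpha_hL^{\rm bad}(h)\Big).
$$
For small $\varepsilon$, Markov's inequality and (A.10) prove (A.9).

Finally, take $\alpha_h$ proportional to $w_hh^{2H-1/4}$. We have
$$
\sum_hw_hh^{2H-1/4}\ge cJ_H(\Delta)^{1/2}.
$$
The three terms in the definition of $w_h$ give this for $H<1/8$, $H>1/8$ and $H=1/8$, respectively. Combining (A.8) and (A.9) completes the proof. ∎

### A.4 Proof of Theorem 3.3

(i) If $\gamma=0$ or $H>1/4$, condition on the volatility and apply Corollary A.4.

Suppose $1/8<H\le1/4$. By the same corollary, we may take $g_1=1$ and $\sigma=1$ without changing the null sets of $Q$. Since $J_H(0)<\infty$, Proposition A.5 gives $Q_K\ll P_0$ for all large $K$. The events $\{\|\gamma B_1\|_\infty<K\}$ exhaust the sample space, so $Q\ll P_0$.

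For the converse, use the representation
$$
|t|^{2H}=c_H\int_0^\infty(1-e^{-yt^2})y^{-1-H}\,dy .
$$
Splitting the integral at $l$ writes $B_1$, in law, as a sum $E_l+F_l$ of independent centered Gaussian processes with stationary increments, both starting at zero. The variogram of $E_l$, which corresponds to $y\le l$, is $O(t^2)$. Hence $E_l$ is Hölder of every order below one. By Corollary A.4, $Q$ is equivalent to the law $Q^{(l)}$ of the rounded curve with log volatility $\gamma F_l$.

The variogram $\phi_l$ of $F_l$ increases in $|t|$ and satisfies, uniformly in $l$,
$$
\phi_l\le Cl^{-H},\qquad|\phi_l'(t)|\le C|t|^{2H-1},\qquad|\phi_l''(t)|\le C|t|^{2H-2}.
$$
Use the bound on $\phi_l'$ within distance $2|s-t|$ of $s$, and the bound on $\phi_l''$ elsewhere. Together with monotonicity, this gives
$$
\|\phi_l(\cdot-s)-\phi_l(\cdot-t)\|_{\rm var}\le C\min\{l^{-H},|s-t|^{2H}\}.
$$
Fix $q\in(1/4,2H)$. Then $\gamma F_l$ satisfies (A.5) with a constant $\gamma_l\to0$. By Proposition A.5 and the truncation bound, $Q^{(l)}\to P_0$ in total variation. Every $Q$-null set is null for all $Q^{(l)}$, and hence for $P_0$.

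(ii) Take $N=1$ and let $\Delta\to0$, so that $\mathcal I\to\infty$. By Theorem 3.2, $\mathcal V/\mathcal I^{1/4}$ exceeds one with probability tending to zero under $P_0$. Under $Q$, it tends to infinity in probability on $\mathcal M$. The Borel–Cantelli lemma along a subsequence gives a separating event.

(iii) Lemma A.6 gives $V(\Delta)=S(\Delta)+O_P(\Delta^{1/4})$. Since $|\vartheta_I-\pi/4|\le\mathrm{osc}_I\,v$, we have
$$
\mathbb E[S(\Delta)\mid v]\le Ce^{\|v\|_\infty}\Delta\sum_I(\mathrm{osc}_I\,v)^2=O_P(\Delta^{2H}).
$$
By (A.9) with $\alpha_\Delta=1$, the ratio $S(\Delta)/\Delta^{2H}$ is also bounded away from zero in probability on $\mathcal M$. As $2H<1/4$, it follows that $\log|V(\Delta)|=2H\log\Delta+O_P(1)$ on $\mathcal M$. ∎

## B Proof of the result of Section 4

*Upper bound.* By (2.2),
$$
\mathbb E\Big[\sum_{i\le N}D_i(I)\,\Big|\,g\Big]=\Big(\frac2\pi\int_I\sigma^2\Big)^{1/2}\sum_{i\le N}g_i .
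$$
By (2.3), conditional independence and the ergodic theorem, the relative error of this sum is $O_P(N^{-1/2}|I|^{-1/4})$. Hence, on each chosen interval, the averages of $\widehat f$ and $\sigma^2/G(1)$ differ by $O_P(N^{-1/2}h^{-1/4})=O_P(h^\beta)$.

The value $\widehat f(t)$ is a linear combination of its interval averages, with bounded coefficients, and this combination reproduces polynomials of degree less than $\lceil\beta\rceil$. By Taylor's formula, the remaining bias is $O(h^\beta)$. All bounds are uniform over $\Sigma(\beta,A)$, and $h^\beta\asymp r_{N,\Delta}$.

*Lower bound.* We compare $\sigma_0=1$ with two alternatives. Both have $G(1)=1$ and belong to $\Sigma(\beta,A)$ if $c_0$ is small.

First let $\sigma_1^2(s)=1+c_0\Delta^\beta\cos\{2\pi(s-t)/\Delta\}$. Its integral over each grid cell equals that of $\sigma_0^2$. The data therefore have the same law, while the targets differ by $c_0\Delta^\beta$.

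Next let $h=N^{-2/(4\beta+1)}$ and
$$
\sigma_2^2(s)=1+c_0h^\beta\phi\{(s-t)/h\},
$$
where $\phi$ is smooth and supported on $[-1,1]$, with $\phi(0)=1$ and $\int\phi=0$. Condition on $g_i$ and use the clock $g_i^2s$. Then $u=\log\sigma_2$ is supported on an interval of length $\epsilon=2g_i^2h$.

Because $\int\phi=0$, we have $\lambda_j=1$ unless an endpoint of the gap lies in this interval. For each length $r$, the left endpoints of such gaps have measure at most $2\epsilon$. Also,
$$
\varsigma\le Cc_0h^\beta,\qquad\omega\le Cc_0h^\beta\min(1,r/\epsilon).
$$
By Lemma A.3 and (A.1), the entropy for day $i$ is at most
$$
Cc_0^2h^{2\beta}(\sqrt\epsilon+\epsilon)\le Cc_0^2(g_i+g_i^2)h^{2\beta+1/2}.
$$
Summing over the days and averaging over $g$ gives $Cc_0^2Nh^{2\beta+1/2}=Cc_0^2$. For small $c_0$, the total variation distance is at most $1/2$, while the targets differ by $c_0h^\beta$.

Le Cam's two-point inequality, applied to the alternative with the larger separation, completes the proof. ∎
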